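\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}

\title{The Phase Layer Complexity of Threshold Oracles and Grover Adaptive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantum dictionary encoder of Nagy et al.\ reads a $d$-bit objective through $d$ \textit{phase layers}, each an evolution under the objective by a prescribed angle. We study how many layers are needed when they are the only access to the objective and all other gates are free. Comparing a value to a threshold without error takes exactly $d$ layers. With constant error $\eta\in(0,\tfrac12)$ it takes $\Theta(d/\log_2 d)$ layers, and if the circuit may be drawn at random, then the optimum is $(2-4\eta+o(1))\,d/\log_2 d$.

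Furthermore, the dependence on $d$ disappears in a long search. If the marked fraction $\lambda$ is at most $2^{-14d}$, then $L\leqslant\tfrac{\pi}{2\sqrt\lambda}$ layers find a marked configuration with probability $\sin^2(L\sqrt\lambda)-O(2^{-d})$. This saves a factor of $d$ in layers, at the price of $\mathrm{poly}(n,2^d)$ qubits and other gates per layer for $n$ variables. For black-box objectives and $d\to\infty$ it is optimal, including the constant. Finally, we give an adaptive method that reaches one of the best $\epsilon2^n$ configurations with $O(1/\sqrt\epsilon+d2^{8d})$ layers in expectation.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{DH}, D\"urr and H\o yer turned quantum search into an optimization method: search for a configuration that beats the best one seen so far, and repeat. Gilliam et al.\ \cite{GWG} made this concrete for Quadratic Unconstrained Binary Optimization (QUBO), by computing the objective into a $d$-qubit register in the Fourier basis and reading off a sign bit. Nagy et al.\ \cite{NPZAK} made this encoder cheaper by tolerating garbage phases, and combined it with a fixed-point search. The number of iterations has since been lowered further. For an unknown marked fraction $\lambda$, Fang and Heunen \cite{FH} need about $1.01/\sqrt\lambda$ of them, against the conjectured $1.434/\sqrt\lambda$ of \cite{NPZAK}. Only a constant factor can be gained in that direction.

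The instance enters the encoder of \cite{NPZAK} through $d$ copies of one subcircuit, which we call a \textit{phase layer}. A layer has one rotation for each term of the objective, like a cost layer of QAOA, and the copies differ only in an overall angle. Thus a search uses on the order of $d/\sqrt\lambda$ layers. Layers are essentially the \textit{power queries} of phase estimation, and Bessen \cite{Bessen} proved that $\Omega(d)$ of those are needed to estimate a phase to $d$ bits. This suggests that the factor $d$ is unavoidable. However, a marker oracle needs only one bit of the value, and a search need not be assembled from separate markers.

This paper determines how much of the factor $d$ is necessary. An exact comparison with a threshold needs all $d$ layers, so in this sense the design of \cite{NPZAK} is optimal. A comparison with constant error needs $\Theta(d/\log_2d)$ layers, and for randomly drawn circuits we find the leading constant. In a search with $\lambda\leqslant2^{-14d}$, \textit{one} layer on average does the work of a whole encoder. For black-box objectives and $d\to\infty$, this matches a lower bound that holds even if the whole encoder is available at unit cost. To our knowledge, none of these savings was known before.

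Our results count layers, not gates. The lower bounds do not apply to circuits that use the coefficients of a QUBO in other ways, and our search spends $\mathrm{poly}(n,2^d)$ instance-independent gates per layer.

We borrow several ideas. The lower bound for comparison combines Bessen's frequency analysis with a lemma of Goemans on the scales of subset sums, reported by Radzik \cite{Radzik}. The matching construction adapts Lindstr\"om's coin-weighing matrices \cite{Lindstrom} and H\aa stad's threshold gates of large weight \cite{Hastad}. It first locates the leading digits by fingerprints, as in Nisan's protocol \cite{Nisan}; related quantum fingerprints appear in \cite{ZKY}. Our search stores many evaluated configurations, as Ambainis's walk does \cite{Ambainis}, and uses cyclic shifts of stored copies as in Harrow and Leung \cite{HL}. Its lower bound follows Zalka \cite{Zalka}, with the Hilbert matrix weights of H\o yer et al.\ \cite{HNS}.

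\subsection*{Organization of the paper:} Section~\ref{sec:model} sets up the model and treats exact comparison. Section~\ref{sec:comparators} treats comparison with bounded error. In Section~\ref{sec:search} we construct the search and prove its optimality, and in Section~\ref{sec:adaptive} we make it adaptive. Section~\ref{sec:comparison} compares the results with \cite{NPZAK}.

\section{Quantum dictionaries and phase layers}
\label{sec:model}

We write $\log=\log_2$, $e(t)=e^{2\pi it}$, and $\|t\|_\T$ for the distance from $t$ to $\Z$. Let $M=2^d$ and $I_d=[-M/2,M/2)\cap\Z$. An instance is a function $g:\F_2^n\to I_d$, and $x$ is \textit{marked} if $g(x)<0$. For an objective $f$ and a threshold $y$, one takes $g=y-f$.

Label the basis of a qubit by $\sigma=\pm1$. The \textit{phase layer} with angle $\gamma\in\R$ is
\begin{equation}
\ket x\ket\sigma\mapsto e\big(\tfrac12\gamma\sigma g(x)\big)\ket x\ket\sigma .
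\end{equation}
If $g$ is a linear combination of $m$ parities, then a layer consists of $m$ rotations and some CNOT gates. A \textit{layer circuit} is made of layers and of arbitrary unitaries that do not depend on $g$. Its angles are also independent of $g$, and are fixed before the circuit is run.

For $0\leqslant\omega<M$, let
\begin{equation}
U_\omega\ket x=e\Big(\tfrac{\omega-(M-1)/2}{M}\,g(x)\Big)\ket x,
\qquad E=\sum_{\omega}\ket\omega\!\bra\omega\otimes U_\omega .
\end{equation}
We call $\omega$ a \textit{frequency}. Each of $U_\omega$ and $U_\omega^\dagger$ is one layer, while $E$ is a product of $d$ layers, with angles $2^j/M$ for $0\leqslant j<d$. Up to a global phase, $E$ is the part of the encoder of \cite{NPZAK} that lies between the two Fourier transforms.

Let $\ket+$ be the uniform superposition of the frequencies. Let $Z$ multiply the Fourier basis vector $\sum_\omega e(\omega v/M)\ket\omega$, for $v\in I_d$, by $-1$ if $v<0$ and by $1$ otherwise. Then $Z$ uses no layers, and
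\begin{equation}
E^\dagger ZE\ket+\ket x=\begin{cases}-\ket+\ket x,&\text{if $x$ is marked},\\ \phantom{-}\ket+\ket x,&\text{otherwise}.\end{cases}
\label{eq:marker}
\end{equation}

A \textit{comparator with error $\eta$} is a layer circuit that, for every $g$ and every input $\ket x$, reports in an output qubit whether $x$ is marked, with error probability at most $\eta$. Let $K_\eta(d)$ be the least number of layers in such a circuit. Define $R_\eta(d)$ in the same way for a randomly drawn circuit. Here the error probability includes the draw, and the bound on the number of layers holds for every draw.

Our lower bounds for comparators use only the constant instances $g\equiv v$. On these, each final amplitude of a circuit with angles $\gamma\in\R^K$ has the form
\begin{equation}
\sum_{\sigma\in\{\pm1\}^K}c_\sigma\,e\big(\tfrac12v\,\sigma\cdot\gamma\big),
\label{eq:amplitude}
\end{equation}
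with coefficients that do not depend on $v$. The circuit is unitary for every $v\in\Z$, so the probability of the answer ``marked'' satisfies
\begin{equation}
P(v)=\sum_{h\in\{-1,0,1\}^K}c'_h\,e(v\,h\cdot\gamma)\in[0,1]\qquad\text{for all }v\in\Z.
\label{eq:probability}
\end{equation}

\begin{theorem}
\label{thm:exact}
$K_0(d)=d$.
\end{theorem}

\begin{proof}
The encoder gives $K_0(d)\leqslant d$. Conversely, take a basis state whose amplitude is nonzero at $v=-1$. It carries the answer ``marked'', so its amplitude vanishes at $v=0,\ldots,M/2-1$. By \eqref{eq:amplitude}, the amplitude is a combination of at most $2^K$ distinct sequences $v\mapsto z^v$. If $2^K\leqslant M/2$, then the Vandermonde determinant forces all of the coefficients to vanish, which is a contradiction.
\end{proof}

\begin{remark}
Our comparators use $\ket x$ only as the control of layers. Running a fixed comparator of this kind, applying a phase to its output, and running it backwards gives a marker oracle with any prescribed phase, up to an error of $2\sqrt\eta$ in norm.
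\end{remark}

\section{Comparators with bounded error}
\label{sec:comparators}

To tell $v$ from $-v$, a circuit needs a signed sum of its angles of size about $1/|v|$, modulo one. Binary angles provide one such scale per layer. We show that $K$ angles can provide about $\tfrac12K\log K$ scales, and no more.

\subsection{The lower bound}

For $\gamma\in\R^K$, let $\Xi(\gamma)$ be the set of the nonzero numbers $\|h\cdot\gamma\|_\T$ with $h\in\{-1,0,1\}^K$. The following is a version of Goemans's lemma modulo one, with a variable ratio.

\begin{lemma}
\label{lem:chain}
Let $B\geqslant2$ be an integer, and let $\xi_1,\ldots,\xi_\ell\in\Xi(\gamma)$ satisfy $\xi_{k+1}\geqslant B\xi_k$. Then
\begin{equation}
B^{\ell-1}\leqslant2K^2(B+1)^KK^{K/2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $|\gamma_j|\leqslant\tfrac12$. Then $\xi_k=a_k\cdot(\gamma,1)$ for an integer vector $a_k\in\{-1,0,1\}^K\times[-K,K]$. The system
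\begin{equation}
a_1\cdot z\geqslant1,\qquad(a_{k+1}-Ba_k)\cdot z\geqslant0\quad(1\leqslant k<\ell)
\end{equation}
has the solution $(\gamma,1)/\xi_1$. Hence it has a basic solution $z$, whose nonzero coordinates solve a nonsingular square subsystem with equality. The determinant of that subsystem is a nonzero integer, and its right-hand side is a standard basis vector. By Cramer's rule, each $|z_j|$ is bounded by the absolute value of a minor of order at most $K$.

The entries of the system are bounded by $B+1$, except in the last column, where they are bounded by $K(B+1)$. Hadamard's inequality gives $|z_j|\leqslant K(B+1)^KK^{K/2}$. Finally, $B^{\ell-1}\leqslant a_\ell\cdot z\leqslant2K\max_j|z_j|$.
\end{proof}

\begin{theorem}
\label{thm:complower}
For fixed $\eta\in(0,\tfrac12)$ and $d\to\infty$,
\begin{equation}
K_\eta(d)\geqslant(2-o(1))\frac d{\log d},\qquad R_\eta(d)\geqslant(2-4\eta-o(1))\frac d{\log d}.
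\end{equation}
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1-2\eta)$, and let $\varphi=\mathbf1_{[-1,0)}-\mathbf1_{[0,1)}$. Since $\varphi$ has integral zero, there is a Schwartz function $\psi$ with $\|\varphi-\psi\|_{L^1}<\delta$ whose Fourier transform is supported in $\{2^{-w_0}\leqslant|\xi|\leqslant2^{w_0}\}$ for some $w_0$. By the convergence of Riemann sums, there is a $j_0\geqslant w_0+1$ such that
\begin{equation}
2^{-j}\sum_{v\in\Z}\big|(\varphi-\psi)(v/2^j)\big|\leqslant\delta\qquad\text{for all }j\geqslant j_0 .
\label{eq:riemann}
\end{equation}
Both $w_0$ and $j_0$ depend only on $\delta$.

Consider a circuit with angles $\gamma\in\R^K$. Adding layers of angle zero, we may assume that $K\geqslant\sqrt d$. Call an integer $j\in[j_0,d-1]$ \textit{covered} if $\Xi(\gamma)$ meets $[2^{-j-w_0},2^{-j+w_0}]$, and let
\begin{equation}
A_j=2^{-j}\sum_{v\in\Z}\varphi(v/2^j)P(v)\leqslant1 .
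\end{equation}
Poisson summation gives $2^{-j}\sum_v\psi(v/2^j)e(v\xi)=\sum_{k\in\Z}\hat\psi(2^j(k-\xi))$. If $j$ is not covered, then this vanishes for every $\xi=h\cdot\gamma$ in \eqref{eq:probability}, and so $A_j\leqslant\delta$ by \eqref{eq:riemann}.

A comparator with error $\eta$ has $A_j\geqslant1-2\eta$, so it covers all $d-j_0$ values of $j$. For a random circuit the same inequality holds in expectation, so some draw covers at least $(1-2\eta-\delta)(d-j_0)$ values.

It remains to count the covered values. Let $B=2^{\lceil\sqrt{\log K}\rceil}$. Let $\xi_1=\min\Xi(\gamma)$, and let $\xi_{k+1}$ be the least element of $\Xi(\gamma)$ that is at least $B\xi_k$, as long as there is one. If this produces $\ell$ numbers, then $\Xi(\gamma)\subset\bigcup_{k\leqslant\ell}[\xi_k,B\xi_k)$. By Lemma~\ref{lem:chain}, the number of covered values is at most
\begin{equation}
\ell(\log B+2w_0+1)=(1+o(1))\,\ell\log B\leqslant\big(\tfrac12+o(1)\big)K\log K .
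\end{equation}
Solving for $K$ and letting $\delta\to0$ proves both bounds.
\end{proof}

\subsection{Reading the sign in a known window}

For the constructions we put $v=2g(x)+1$. Then $1\leqslant|v|<2^d$, and $x$ is marked exactly when $v<0$. A layer for $v$ is a layer for $g$ followed by a one-qubit gate.

If the order of magnitude of $v$ is known, then phase estimation on a short window of digits finds its sign. However, the window depends on $x$, so one list of angles has to serve all windows.

\begin{lemma}
\label{lem:read}
Let $r\to\infty$, let $b=\lfloor r/2-r^{2/3}\rfloor$, and let $w=hb$ for a positive integer $h$. Let $J$ be an interval of $\Delta\geqslant r2^r$ integers. There is a circuit with $(2+o(1))\Delta w/r$ layers that, given $x$ and a register holding $k\in J$ with
\begin{equation}
2^{(k-1)w}\leqslant|v|\leqslant2^{(k+1)w},
\label{eq:window}
\end{equation}
finds the sign of $v$ with error probability $o(1)$.
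\end{lemma}

\begin{proof}
We call an integer $i$ a \textit{digit}, and give it the weight $2^{-bi}$. The window of $k$ is $W_k=\{i:(k-2)h<i\leqslant(k+2)h\}$. The windows of all $k\in J$ together contain $(\Delta+3)h$ consecutive digits.

Call $\alpha\subset\{1,\ldots,r\}$ \textit{large} if $|\alpha|\geqslant b$. By Chebyshev's inequality there are $N_r=(1-o(1))2^r$ large sets. Split the digits into residue classes modulo
\begin{equation}
s=\lceil(\Delta+3)h/N_r\rceil\geqslant8h .
\end{equation}
Each class has at most $N_r$ digits, and the digits of any one window lie in different classes.

Within a class, match the digits, in increasing order, to the large sets, in order of nonincreasing size. Put $u_\alpha=2^{-bi}$ if $\alpha$ is matched to $i$, and $u_\alpha=0$ if $\alpha$ is unmatched. With $\chi_\alpha(z)=(-1)^{\sum_{j\in\alpha}z_j}$, the class receives the $2^r$ angles
\begin{equation}
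\gamma_z=2^{-r}\sum_\beta2^{|\beta|}u_\beta\chi_\beta(z),\qquad z\in\F_2^r .
\end{equation}
The total number of layers is $s2^r=(1+o(1))\Delta h=(2+o(1))\Delta w/r$.

Let $i$ be matched to $\alpha$, and let $0\leqslant t_i<2^b$. Read the restriction of $z$ to $\alpha$ as an integer in $[0,2^{|\alpha|})$. Put $\sigma_z=\chi_\alpha(z)$ if this integer is less than $t_i$, and $\sigma_z=-\chi_\alpha(z)$ otherwise. The Fourier coefficient $2^{-r}\sum_z\sigma_z\chi_\beta(z)$ vanishes unless $\beta\subset\alpha$, and it equals $2t_i/2^{|\alpha|}-1$ for $\beta=\alpha$. The proper subsets of $\alpha$ can only be matched to the digits $i+s,i+2s,\ldots$, and hence
\begin{equation}
\Big|\tfrac12\sum_z\sigma_z\gamma_z-\big(t_i-2^{|\alpha|-1}\big)2^{-bi}\Big|\leqslant2^{r-b(i+s)} .
\label{eq:digit}
\end{equation}

The circuit prepares the uniform superposition of all $t\in[0,2^{4w})$, whose digits $t_i$ are defined by $t/2^{(k+2)w}=\sum_{i\in W_k}t_i2^{-bi}$. From $k$ and $t$ it computes the above signs in the classes that meet $W_k$, and sets all other signs to $+1$. It then applies all of the layers and uncomputes the signs.

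Let $\phi=v/2^{(k+2)w}$. For $i\in W_k$ we have $b(i+s)\geqslant(k+6)w$. Thus, by \eqref{eq:window} and \eqref{eq:digit}, the state $\ket t$ acquires the phase $e(t\phi+\varepsilon_t)$ times a phase independent of $t$, where $|\varepsilon_t|\leqslant4h2^{r-5w}=o(1)$. Up to $o(1)$ in norm, this is the state of ordinary phase estimation on $4w$ qubits.

Phase estimation errs by $j$ or more grid steps with probability $O(1/j)$; cf.\ \cite{BHMT}. So an inverse Fourier transform finds $\phi$, modulo one, to within less than $2^{-3w}$, with probability $1-o(1)$. Since $2^{-3w}\leqslant|\phi|\leqslant2^{-w}$, this determines the sign.
\end{proof}

\subsection{Locating the window}

Let $D=\lceil d/w\rceil$ and $\zeta_1,\ldots,\zeta_\kappa\in[0,1]$, where $\kappa\leqslant w$. For $0\leqslant k\leqslant D$, \textit{test $k$} applies layers with the angles $\zeta_j2^{-kw}$ to $\kappa$ qubits in uniform superposition. It is \textit{silent} if the qubits are still found in that state, which has probability
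\begin{equation}
F(|v|2^{-kw}),\qquad\text{where}\quad F(u)=\prod_{j=1}^\kappa\cos^2(\pi\zeta_ju).
\end{equation}
Let $k_\star$ be the largest index of a test that is not silent, or zero if there is none. All of this is done coherently.

Define $k_0$ by $2^{k_0w}\leqslant|v|<2^{(k_0+1)w}$. The tests $k\geqslant k_0+2$ are all silent, except with probability $O(\kappa2^{-2w})$. If, in addition, test $k_0$ is not silent, then $k_\star\in\{k_0,k_0+1\}$. Hence $k_\star$ satisfies \eqref{eq:window}, except with probability at most
\begin{equation}
F(u)+O(\kappa2^{-2w}),\qquad\text{where}\quad u=|v|2^{-k_0w}\in[1,2^w].
\label{eq:locate}
\end{equation}

\begin{theorem}
\label{thm:compupper}
For fixed $\eta\in(0,\tfrac12)$ and $d\to\infty$,
\begin{equation}
K_\eta(d)\leqslant(8+o(1))\frac d{\log d},\qquad R_\eta(d)=(2-4\eta+o(1))\frac d{\log d}.
\end{equation}
The circuits use $\mathrm{poly}(d)$ gates besides the layers.
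\end{theorem}

\begin{proof}
For the first bound, take $r=\lfloor\tfrac12\log d\rfloor$ and a multiple $w\sim\sqrt d/\log d$ of $b$. Fix $\delta>0$, and let $\kappa=\lceil(2+\delta)w/\log w\rceil$. We claim that the $\zeta_j$ can be chosen so that $F=o(1)$ on all of $[1,2^w]$.

Draw them independently and uniformly. For $u\geqslant1$, the density of $\zeta_ju$ modulo one is at most $2$. By the formula for the volume of a Euclidean ball, the probability that $(\sum_j\|\zeta_ju\|_\T^2)^{1/2}<1+\log w$ is at most
\begin{equation}
\big(O(\log w)/\sqrt\kappa\big)^\kappa=2^{-(1+\delta/2-o(1))w}.
\end{equation}
Thus some choice avoids this event at each of the at most $\kappa2^w$ points of $\kappa^{-1}\Z\cap[1,2^w]$. Moving $u$ by at most $1/\kappa$ changes the above norm by at most one. Since $\cos^2(\pi t)\leqslant\exp(-\pi^2\|t\|_\T^2)$, the claim follows.

The tests use $(D+1)\kappa=(4+2\delta+o(1))d/\log d$ layers. Lemma~\ref{lem:read} applies to $J=\{0,\ldots,D\}$ and adds $(4+o(1))d/\log d$ layers. The total error is $o(1)$, and $\delta$ was arbitrary.

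For the second bound, take $r=\lfloor\log d-5\log\log d\rfloor$, a multiple $w\sim\log^3d$ of $b$, and $\kappa=\lceil\log d\rceil$. Now the $\zeta_j$ are part of the random draw. For every $u\geqslant1$,
\begin{equation}
\mathbb E\,F(u)=\Big(\tfrac12+\tfrac{\sin(2\pi u)}{4\pi u}\Big)^\kappa\leqslant0.6^\kappa,
\end{equation}
so \eqref{eq:locate} is $o(1)$ on average, while the tests use only $O(d/\log^2d)$ layers.

Fix positive integers $Q'\leqslant Q$ with $Q'/Q>1-2\eta$. Split $\{0,\ldots,D\}$ into $Q$ intervals of nearly equal length. For large $d$, each is longer than $r2^r$. Draw $Q'$ of them uniformly, and include the circuit of Lemma~\ref{lem:read} for those only. If $k_\star$ lies in none of them, output a random bit. The error is at most $\tfrac12(1-Q'/Q)+o(1)<\eta$, and the number of layers is $(2Q'/Q+o(1))d/\log d$. Letting $Q'/Q$ tend to $1-2\eta$ matches Theorem~\ref{thm:complower}.

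In both cases the remaining gates are Fourier transforms and reversible computations of size $\mathrm{poly}(d)$.
\end{proof}

\section{Grover search with one layer per encoder}
\label{sec:search}

Let $\lambda=\sin^2\theta\in(0,1)$ be the marked fraction. Write the uniform superposition as
\begin{equation}
\ket s=\cos\theta\ket u+\sin\theta\ket t,
\end{equation}
where $\ket u$ and $\ket t$ are uniform on the unmarked and on the marked configurations, respectively.

By Theorem~\ref{thm:complower}, a search cannot lose its dependence on $d$ if it runs a comparator in every iteration. Instead, we store many copies of the dictionary state $E\ket+\ket s$, on which marking is free. We then transfer marked amplitude from the copies to one main register. All copies that have the same frequency can be served together by two layers, whose angle is known in advance. The main difficulty is to do this without entangling the frequencies with anything else, since marking needs their coherence.

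\subsection{The circuit}

Assume that $d$ is large, and let
\begin{equation}
p=M^4,\qquad\rho=M^3+2M^2,\qquad T=(p+\rho)d+2M^6 .
\end{equation}
There is a \textit{main} configuration register $X_0$, and there are $p$ \textit{slots}. Slot $i$ has a frequency register and a configuration register $X_i$. For a basis state of the frequency registers, \textit{group $\omega$} is the set of the slots with frequency $\omega$, and $q_\omega$ is its size. The basis state is \textit{balanced} if $q_\omega\leqslant M^3+M^2$ for all $\omega$.

We use two kinds of instance-independent gates. The first is the diffusion operator on $X_0$,
\begin{equation}
D(\alpha)=\ket s\!\bra s+e^{i\alpha}(1-\ket s\!\bra s).
\end{equation}
For the second, let $\Pi_\omega$ be the average of the $q_\omega+1$ cyclic shifts of the list that consists of $X_0$ and the configuration registers of group $\omega$. This is a projector, and we set
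\begin{equation}
C_\omega(\phi)=\Pi_\omega+e^{i\phi}(1-\Pi_\omega).
\end{equation}

The circuit $\mathcal A$ is defined as follows.
\begin{itemize}
\item[\textbf{Start}] Prepare each slot in $E\ket+\ket s$, and $X_0$ in $\ket s$. Apply $\rho/2$ Grover iterations to $X_0$, each consisting of the marker \eqref{eq:marker} and $D(\pi)$.
\item[\textbf{Rounds}] For $k=0,\ldots,M^5-1$, apply $Z$ to every slot. Then, for $\omega=0,\ldots,M-1$, apply the \textit{step}
\begin{equation}
D(\alpha')\,U_\omega^\dagger\,C_\omega(\phi)\,U_\omega\,D(\alpha),
\label{eq:step}
\end{equation}
where $U_\omega$ acts on $X_0$.
\end{itemize}
The phases $\alpha,\phi,\alpha'$ are controlled by the frequency registers. They are zero on unbalanced basis states and when $q_\omega=0$. Otherwise they are functions of $k$, $q_\omega$, and $\sum_{\omega'<\omega}q_{\omega'}$, which we specify in the proof below. The angles of the layers are not controlled by anything, so $\mathcal A$ is a layer circuit with $T$ layers.

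To implement $C_\omega(\phi)$, control the shifts by a uniform superposition, apply the phase $e^{i\phi}$ on the orthogonal complement of that superposition, and undo the shifts. Thus $\mathcal A$ has size $\mathrm{poly}(n,M)$.

\begin{lemma}
\label{lem:pump}
The phases can be chosen, independently of $g$, so that the following holds whenever $0<\lambda\leqslant M^{-14}$. After $\mathcal A$, the component in which $X_0$ is marked has norm
\begin{equation}
(1+O(1/M))\,T\sqrt\lambda .
\end{equation}
Conditioned on being marked, $X_0$ is within total variation distance $O(1/M)$ of uniform on the marked configurations.
\end{lemma}

\begin{proof}
\textit{A change of frame.} We describe every state after applying $E^\dagger$ to all slots, which does not affect the statistics of $X_0$. In this frame the initial state is $\ket+^{\otimes p}\ket s^{\otimes(p+1)}$, the gate $Z$ becomes $E^\dagger ZE$, and the controlled diffusions are unchanged. Moreover, $U_\omega^\dagger C_\omega(\phi)U_\omega$ becomes $C_\omega(\phi)$. Indeed, for fixed frequencies, all of the registers that are shifted are conjugated by the same $U_\omega$, and $U_\omega^{\otimes(q_\omega+1)}$ commutes with the shifts.

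\smallskip
\textit{The linearization.} Keep $g$ fixed, and replace $\ket s$ by $\cos\vartheta\ket u+\sin\vartheta\ket t$ in the initial state and in every diffusion. Let $\Psi(\vartheta)$ be the final state, so that the true final state is $\Psi(\theta)$. The parameter occurs in $O(T)$ factors, each with bounded first and second derivatives. Hence
\begin{equation}
\|\Psi(\theta)-\Psi(0)-\theta\Psi'(0)\|=O(\theta^2T^2).
\label{eq:taylor}
\end{equation}
At $\vartheta=0$, the state is $\ket+^{\otimes p}\ket u^{\otimes(p+1)}$ throughout.

For $a\in\C^{p+1}$, let
\begin{equation}
[a]=\sum_{i=0}^pa_i\ket u^{\otimes i}\ket t\ket u^{\otimes(p-i)},\qquad c_i=a_i-1 .
\end{equation}
The derivative at $\vartheta=0$ starts as $\ket+^{\otimes p}[a]$ with all $a_i=1$, and evolves by three rules.
\begin{enumerate}
\item For fixed frequencies, $D(\alpha)$ multiplies $c_0$ by $e^{i\alpha}$. This is because at $\vartheta=0$ it multiplies $\ket t$ by $e^{i\alpha}$, and its derivative maps $\ket u$ to $(1-e^{i\alpha})\ket t$.
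\item For fixed frequencies, $C_\omega(\phi)$ acts on the coordinates of $c$ that belong to $X_0$ and to group $\omega$. It fixes the all-ones vector and multiplies its orthogonal complement by $e^{i\phi}$.
\item If $a$ does not depend on the frequencies, then marking register $i$ negates $a_i$, by \eqref{eq:marker}.
\end{enumerate}
In particular, each initial Grover iteration adds $2$ to $a_0$.

\smallskip
\textit{One round.} Let
\begin{equation}
\tau=\frac{2p}{\rho^2+p}\leqslant\frac2{M^2},\qquad B_k=1+k\tau,\qquad\text{so that}\quad(2-\tau)p=\tau\rho^2 .
\label{eq:tau}
\end{equation}
Let $\chi_k=\ket+^{\otimes p}[a]$, where $c_0=\rho B_k$ and $a_1=\cdots=a_p=B_k$. The derivative before round $0$ is $\chi_0$. We claim that round $k$ takes $\chi_k$ to a vector that agrees with $\chi_{k+1}$ on all balanced frequencies.

After the marking, every slot has $c_i=c_-:=-B_k-1$. We want the steps to change this to $c_+:=B_{k+1}-1$, one group at a time. With $S=B_k+B_{k+1}$, we have
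\begin{equation}
c_+-c_-=S,\qquad c_-^2-c_+^2=(2-\tau)S .
\label{eq:cpm}
\end{equation}
Suppose that step $\omega$ starts with $c_0=R\geqslant\rho B_k$, and that $q=q_\omega\geqslant1$. Since the frequencies are balanced,
\begin{equation}
0\leqslant\tfrac12(qS-2+\tau)\leqslant qB_{k+1}\leqslant(M^3+M^2)(1+\tau)B_k\leqslant\rho B_k\leqslant R .
\end{equation}
So we can choose $\alpha$ with $R\cos\alpha=\tfrac12(qS-2+\tau)$, and then
\begin{equation}
|Re^{i\alpha}-qS|^2=R^2+q(2-\tau)S .
\label{eq:energy}
\end{equation}
By \eqref{eq:cpm} and \eqref{eq:energy}, the two vectors
\begin{equation}
(Re^{i\alpha},c_-,\ldots,c_-)\qquad\text{and}\qquad(Re^{i\alpha}-qS,c_+,\ldots,c_+)
\end{equation}
in $\C^{q+1}$ have the same coordinate sum and the same norm. Both lie in the plane of the vectors that are constant on the group, and this plane contains the all-ones vector. Hence their components orthogonal to the all-ones vector differ by a phase, which we take as $\phi$. We choose $\alpha'$ to make $c_0$ positive again.

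The step has raised $c_0^2$ by $q(2-\tau)S$, so the assumption on $R$ persists. The group sizes add up to $p$. By \eqref{eq:tau}, the round therefore ends with
\begin{equation}
c_0^2=\rho^2B_k^2+p(2-\tau)S=\rho^2(B_k^2+\tau S)=\rho^2B_{k+1}^2 .
\end{equation}
This does not depend on the frequencies, and the claim follows.

\smallskip
\textit{The errors.} Each $q_\omega$ is binomial with mean $M^3$. By Chernoff's bound, the unbalanced frequencies have probability at most $Me^{-M/3}$. On them a round does nothing but mark, and $\|\chi_k\|=O(T)$ for all $k\leqslant M^5$. So the image of $\chi_k$ is within $O(T\sqrt Me^{-M/6})$ of $\chi_{k+1}$. A round acts on the derivative as an affine map with a unitary linear part, so these errors at most add up, and
\begin{equation}
\|\Psi'(0)-\chi_{M^5}\|=O(M^5T\sqrt Me^{-M/6})=O(1).
\end{equation}

Since $\rho\tau=2M(1+O(1/M))$, the vector $\chi_{M^5}$ has $a_0=1+\rho(1+M^5\tau)=(1+O(1/M))T$. The assumption on $\lambda$ gives $\theta T=O(1/M)$. By \eqref{eq:taylor}, the component of $\Psi(\theta)$ in which $X_0$ is marked is within $O(\theta T/M)$ of $\theta T\ket+^{\otimes p}\ket t\ket u^{\otimes p}$. Both assertions follow, as $\theta=(1+O(\lambda))\sqrt\lambda$.
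\end{proof}

We recall two facts from Brassard et al.\ \cite{BHMT}. Suppose that a unitary circuit has a marked output with probability $\sin^2\Theta>0$. Then $2j+1$ uses of the circuit or its inverse, and $j$ markers, give a marked output with probability $\sin^2((2j+1)\Theta)$. If $\Theta$ is unknown, then their algorithm QSearch finds a marked output with $O(1/\sin\Theta)$ uses, markers, and checks in expectation. In both cases the marked component is only rescaled, so the conditional distribution of a marked output does not change.

\begin{theorem}
\label{thm:search}
For all $n$, $d$, and $L$, there is a layer circuit with at most $L$ layers and the following property. For every $g:\F_2^n\to I_d$ with $0<\lambda\leqslant2^{-14d}$ and $L\sqrt\lambda\leqslant\pi/2$, it outputs a marked configuration with probability at least
\begin{equation}
\sin^2(L\sqrt\lambda)-O(2^{-d}).
\end{equation}
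It uses $\mathrm{poly}(n,2^d)$ qubits, and $\mathrm{poly}(n,2^d)$ other gates per layer.
\end{theorem}

\begin{proof}
The claim is trivial for bounded $d$. It is also trivial if $L<T+d$, since then $L\sqrt\lambda=O(1/M)$. Otherwise, amplify $\mathcal A$ with the marker \eqref{eq:marker} on $X_0$, using the largest $j$ such that $(2j+1)(T+d)\leqslant L$. This takes $(2j+1)T+2dj\leqslant L$ layers. By Lemma~\ref{lem:pump}, $\Theta=(1+O(1/M))T\sqrt\lambda=O(1/M)$, and hence $(2j+1)\Theta=L\sqrt\lambda+O(1/M)$.
\end{proof}

\subsection{Optimality}

For the lower bound we allow the angle of each layer to be held in a quantum register. This covers angles that are chosen after intermediate measurements, and it makes the whole encoder $E$ a single layer.

\begin{theorem}
\label{thm:searchlower}
Let $N$ divide $2^n$, let $\lambda=1/N$, and let $L\sqrt\lambda\leqslant\pi/2$. For every algorithm with at most $L$ such layers, there is a function $g:\F_2^n\to I_d$ with marked fraction $\lambda$, not necessarily quadratic, on which it outputs a marked configuration with probability at most
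\begin{equation}
\sin^2(L\sqrt\lambda)+o(1).
\end{equation}
The error term depends only on $d$ and $N$, and tends to zero as both tend to infinity.
\end{theorem}

\begin{proof}
Define an operator $\Gamma$ on $\C^{I_d}$ by $\Gamma_{vv'}=\frac1{\pi(v'-v)}$ for $v<0\leqslant v'$, with all other entries zero. This is the Hilbert matrix of order $M/2$, divided by $\pi$. By Hilbert's inequality and its sharpness, $\|\Gamma\|\leqslant1$ and $\|\Gamma\|\to1$ as $d\to\infty$. Choose unit vectors $a$ and $b$, supported on the nonnegative and on the negative values, respectively, with $\braket{b|\Gamma|a}=\|\Gamma\|$.

Split $\F_2^n$ into $N$ equal blocks. Let $g$ be constant on each block, and keep its value on block $i$ in an external register $G_i$. Let $\Psi$ be the joint state when all of these registers start in $a$, and let $\Psi^i$ be the joint state when $G_i$ starts in $b$ instead. With $\Gamma_i$ acting on $G_i$, put
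\begin{equation}
W=\frac1N\sum_i\operatorname{Re}\braket{\Psi^i|\Gamma_i|\Psi},\qquad\Phi=\arccos\max\{W-\sqrt\lambda,0\}.
\end{equation}
Initially $W=\|\Gamma\|$, so $\Phi=o(1)$. Only layers change $W$.

Let $P_i$ project a given configuration register onto block $i$, and let $\mu=\frac1N\sum_i\|P_i\Psi^i\|^2$. Since $P_i$ commutes with $\Gamma_i$, the Cauchy--Schwarz inequality gives
\begin{equation}
W\leqslant\frac1N\sum_i\big(\|P_i\Psi\|+\|(1-P_i)\Psi^i\|\big)\leqslant\sqrt\lambda+\sqrt{1-\mu},
\qquad\text{so}\quad\mu\leqslant\sin^2\Phi .
\label{eq:mu}
\end{equation}

Now let $O$ be a layer that acts on this register. The operator $O^\dagger\Gamma_iO-\Gamma_i$ is block diagonal in the basis states of the algorithm, and vanishes outside the range of $P_i$. Each nonzero block has the entries
\begin{equation}
\frac{e(\nu(v'-v))-1}{\pi(v'-v)}=\sqrt{-1}\int_0^1H(\xi)\,e((v'-v)\xi)\,d\xi,\qquad v<0\leqslant v' .
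\end{equation}
Here $\nu\in[0,1)$ is $\gamma\sigma/2$ modulo one, and $H$ is $1$ on $(0,\nu)$ and $-1$ elsewhere. Up to a phase, this is a submatrix of multiplication by $H$ in the Fourier basis, so its norm is at most one. Hence the layer changes $W$ by at most
\begin{equation}
\frac1N\sum_i\|P_i\Psi^i\|\,\|P_i\Psi\|\leqslant\sqrt{\lambda\mu}\leqslant\sqrt\lambda\sin\Phi .
\end{equation}
As the cosine is concave on $[0,\pi/2]$, the angle $\Phi$ grows by at most $\sqrt\lambda$. At the end, $\Phi\leqslant L\sqrt\lambda+o(1)$.

Finally, apply \eqref{eq:mu} to the output register. Then $\mu$ is the success probability, averaged over a distribution of functions that have exactly one marked block.
\end{proof}

\section{Grover Adaptive Search with few layers}
\label{sec:adaptive}

Let $f:\F_2^n\to[0,2^{d-1})\cap\Z$ be an objective to be maximized. A layer for $y-f$ is a layer for $f$ and a one-qubit gate, and a value of $f$ can be read with $d$ layers. Our method follows the outer loop of \cite{DH}.
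\begin{itemize}
\item[\textbf{Start}] Choose any $x$, and set $y=f(x)$.
\item[\textbf{Search}] For $g=y-f$, run two copies of QSearch, one on the uniform superposition and one on $\mathcal A$, alternating between them after every layer.
\item[\textbf{Update}] When either copy returns a verified marked configuration, make it the new $x$, set $y=f(x)$, and search again.
\end{itemize}

\begin{theorem}
\label{thm:adaptive}
For every such $f$ and every $\epsilon\in(0,1)$, the expected number of layers used until at most $\epsilon2^n$ configurations are strictly better than $x$ is
\begin{equation}
O\big(1/\sqrt\epsilon+d2^{8d}\big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $d$ exceeds a fixed constant, by increasing it if necessary. Each update raises $y$, so there are at most $M$ searches. If $\lambda>M^{-14}$, then the first copy bounds the expected cost of a search by $O(d/\sqrt\lambda)=O(dM^7)$. These searches and all of the updates cost $O(dM^8)$ in total.

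If $0<\lambda\leqslant M^{-14}$, then by Lemma~\ref{lem:pump} the second copy bounds the expected cost by $O(T/(T\sqrt\lambda))=O(1/\sqrt\lambda)$. The output of each copy is independent of its running time, so the new $x$ is within total variation distance $O(1/M)$ of a uniform marked configuration. A uniform one at least halves $\lambda$ with probability at least $\tfrac12$, so ours does so with probability at least $\tfrac13$.

Thus, for each $j$, the expected number of such searches with $\lambda\in(2^{-j-1},2^{-j}]$ is at most $3$. Only searches with $\lambda>\epsilon$ are counted, and their expected total cost is $\sum_{2^{-j}>\epsilon}O(2^{j/2})=O(1/\sqrt\epsilon)$.
\end{proof}

\begin{remark}
For maximum graph cuts, and more generally for QUBO problems with integer coefficients of polynomial size, $2^d=\mathrm{poly}(n)$. The bound is then $O(1/\sqrt\epsilon)+\mathrm{poly}(n)$, with an absolute constant in the first term.
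\end{remark}

\section{Comparison to Fixed-point Grover Adaptive Search}
\label{sec:comparison}

The table lists the numbers of layers, to leading order as $d\to\infty$. Its first numerical column uses the oracles of \cite{NPZAK}. In the row for search, $\lambda\leqslant2^{-14d}$ is known, the success probability is $1-o(1)$, and those oracles are used in Grover's original algorithm. The last two lower bounds are for black-box objectives, and both follow from Theorem~\ref{thm:searchlower}.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Task & With \cite{NPZAK} & This paper & Lower bound\\
\hline
Exact comparator & $d$ & $d$ & $d$\\
Error $\eta$, fixed circuit & $d$ & $8d/\log d$ & $2d/\log d$\\
Error $\eta$, random circuit & $d$ & $(2-4\eta)d/\log d$ & $(2-4\eta)d/\log d$\\
Search & $\pi d/(2\sqrt\lambda)$ & $\pi/(2\sqrt\lambda)$ & $\pi/(2\sqrt\lambda)$\\
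One of the best $\epsilon2^n$ & $O(d/\sqrt\epsilon)$ & $O(1/\sqrt\epsilon+d2^{8d})$ & $\Omega(1/\sqrt\epsilon)$\\
\hline
\end{tabular}
\end{center}

For a QUBO with $m$ terms, our comparators contain $O(md/\log d)$ instance-dependent rotations instead of $md$, and their remaining $\mathrm{poly}(d)$ gates do not grow with $m$ or $n$. They have bounded error, so a long search would have to use them through a robust method such as that of \cite{HMW}.

\begin{remark}
The savings are asymptotic, and we made no attempt to optimize the exponents $14$ and $8$. In particular, the search of Section~\ref{sec:search} does not lower the total gate count of \cite{NPZAK}. It shows how few evolutions under the objective a search needs.
\end{remark}

\section{Conclusion}

We showed that the $d$ phase layers of the quantum dictionary are all needed for an exact comparison, that $\Theta(d/\log d)$ are needed for a comparison with constant error, and that one per encoder suffices in a sufficiently long search. Two questions remain open. The first is the leading constant for fixed comparators, for which we only have the bounds $2$ and $8$. The second is whether the memory and the additive term in Theorem~\ref{thm:adaptive} can be made polynomial in $n$ and $d$.

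\begin{thebibliography}{99}

\bibitem{Ambainis} A. Ambainis, \textit{Quantum walk algorithm for element distinctness}, SIAM J. Comput. \textbf{37} (2007), 210--239.

\bibitem{Bessen} A. J. Bessen, \textit{A lower bound for quantum phase estimation}, arXiv:quant-ph/0412008.

\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca, and A. Tapp, \textit{Quantum amplitude amplification and estimation}, Contemp. Math. \textbf{305} (2002), 53--74.

\bibitem{DH} C. D\"urr and P. H\o yer, \textit{A quantum algorithm for finding the minimum}, arXiv:quant-ph/9607014.

\bibitem{FH} W. Fang and C. Heunen, \textit{Weakly measured loops for quantum amplitude amplification: oracle savings and adaptive search with unknown target probability}, arXiv:2609.39621.

\bibitem{GWG} A. Gilliam, S. Woerner, and C. Gonciulea, \textit{Grover adaptive search for constrained polynomial binary optimization}, Quantum \textbf{5} (2021), 428.

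\bibitem{HL} A. W. Harrow and D. W. Leung, \textit{A communication-efficient nonlocal measurement with application to communication complexity and bipartite gate capacities}, IEEE Trans. Inform. Theory \textbf{57} (2011).

\bibitem{Hastad} J. H\aa stad, \textit{On the size of weights for threshold gates}, SIAM J. Discrete Math. \textbf{7} (1994), 484--492.

\bibitem{HMW} P. H\o yer, M. Mosca, and R. de Wolf, \textit{Quantum search on bounded-error inputs}, Proc. ICALP 2003, 291--299.

\bibitem{HNS} P. H\o yer, J. Neerbek, and Y. Shi, \textit{Quantum complexities of ordered searching, sorting, and element distinctness}, Algorithmica \textbf{34} (2002), 429--448.

\bibitem{Lindstrom} B. Lindstr\"om, \textit{On a combinatorial problem in number theory}, Canad. Math. Bull. \textbf{8} (1965), 477--490.

\bibitem{NPZAK} \'A. Nagy, J. Park, C. Zhang, A. Acharya, and A. Khan, \textit{Fixed-point Grover adaptive search for quadratic binary optimization problems}, arXiv:2311.05592.

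\bibitem{Nisan} N. Nisan, \textit{The communication complexity of threshold gates}, in Combinatorics, Paul Erd\H os is Eighty, Vol.~1, 1993, 301--315.

\bibitem{Radzik} T. Radzik, \textit{Newton's method for fractional combinatorial optimization}, Proc. FOCS 1992, 659--669.

\bibitem{Zalka} C. Zalka, \textit{Grover's quantum searching algorithm is optimal}, Phys. Rev. A \textbf{60} (1999), 2746--2751.

\bibitem{ZKY} M. Ziiatdinov, A. Khadieva, and A. Yakary\i lmaz, \textit{GAPs for shallow implementation of quantum finite automata}, arXiv:2304.12868.

\end{thebibliography}

\end{document}
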